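\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LD}{\mathord{\backslash}}
\newcommand{\RD}{\mathord{\slash}}
\newcommand{\PR}{\bullet}
\newcommand{\LDI}{\LD\!\!\LD}
\newcommand{\RDI}{\RD\!\!\RD}
\newcommand{\IDFNL}{\mathit{IDFNL}}
\newcommand{\DFNL}{\mathit{DFNL}}
\newcommand{\TM}{\mathfrak{M}}
\let\phi\varphi

\begin{document}
\title{Bracketing laws in the Distributive Full Non-associative Lambek Calculus with iterative division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sedl\'ar showed that the Distributive Full Non-associative Lambek Calculus with iterative division is decidable and complete for its relational semantics. We prove that both properties are lost as soon as the product is assumed to satisfy any non-trivial identity that holds in all semigroups, even $(xx)x=x(xx)$. The resulting logic is undecidable and is not the theory of any class of relational models, and the theory of its frames is not recursively enumerable. The proof obtains a grid from a relation in Thompson's group.
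\end{abstract}

\section{Introduction}

The iterative division operators $\LDI$ and $\RDI$ of Sedl\'ar \cite{Sedlar} describe the effect of composing a resource with any finite number of inputs of a given type. The formula $A\LDI B$ stands for the infinite conjunction of $A\LD B$, $A\LD(A\LD B)$ and so on. Sedl\'ar adds these operators to the Distributive Full Non-associative Lambek Calculus $\DFNL$ and obtains a logic $\IDFNL$ that is decidable and complete for ternary relational frames. One of his reasons for giving up associativity is that associative logics of iteration tend to be undecidable.

There is a lot of room between associativity and its absence. By a \emph{bracketing law} we mean an identity between two different bracketings of the same word of variables, where variables may be repeated. These are exactly the non-trivial identities that hold in all semigroups.

\begin{example}
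The flexible law $(xy)x=x(yx)$, the alternative law $(xx)y=x(xy)$ and the Moufang law $(xy)(zx)=(x(yz))x$ are bracketing laws. So is $(xx)x=x(xx)$. As an axiom about types, the last one says only that the type of a composition of three resources of type $A$ does not depend on the grouping.
\end{example}

\begin{example}\label{ex: guarded}
The law $(u((xy)z))v=(u(x(yz)))v$ allows regrouping in one fixed context. When it is applied to an iterated composition, it can rearrange the inside of an input, but it never groups two inputs together.
\end{example}

Which bracketing laws can be added to $\IDFNL$ without losing Sedl\'ar's theorems? We show that none can. For every non-empty set $E$ of bracketing laws, $\IDFNL+E$ is undecidable and is not the theory of any class of relational models. In particular, it lacks the finite model property. The theory of the frames validating $E$ is $\Pi^0_1$-hard, so no effective axiomatization captures it. A single occurrence of one iterative division suffices for these results. The same construction shows that derivability from assumptions is undecidable in the iteration-free logic $\DFNL+E$.

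The usual proofs for associative iteration parse a string of inputs by a grammar. Example \ref{ex: guarded} shows that this is not possible in general, so we use a different effect. In a relational frame, a sequence of rebracketings may return to the original bracketing with \emph{new} intermediate states. Thompson's group has no non-abelian free subgroup, and it follows that every bracketing law has such a loop that never retraces a step. Running the loop along an iterated composition, again and again, produces a grid.

Section \ref{sec: models} fixes the semantics. Section \ref{sec: comb} builds the grid and embeds it into a frame satisfying all sufficiently long bracketing laws. Section \ref{sec: und} encodes Turing machines and proves the theorems. Section \ref{sec: conclusion} discusses their scope.

\textit{Related work.} The closest results assume full associativity. Infinitary action logic is $\Pi^0_1$-complete \cite{Buszkowski,Palka}, and so is an associative calculus with meet and iterative divisions \cite{KR}. Kuznetsov \cite{Kuznetsov} proved that action logic and its distributive version are $\Sigma^0_1$-complete, and we borrow his use of effective inseparability. Associativity also leads to undecidability in Boolean modal logic \cite{KNSS,Dominoes} and in bunched implication logic \cite{BI}. Knudstorp \cite{Relevant} combines one direction of associativity with two further frame conditions to tile triangles in models of relevant logics. Like him, we tile triangles and record coordinates modulo a constant. We know of no earlier undecidability result covering all bracketing laws. Derivability from assumptions is decidable in $\DFNL$ itself \cite{BF,SvA}, though not if distributivity is dropped \cite{Chvalovsky}. The connection between bracketing laws and Thompson's group is well known; see \cite{GG}.

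\section{Relational models and bracketing laws}\label{sec: models}

We use the language and semantics of \cite{Sedlar}. A \emph{(Do\v{s}en) frame} is a non-empty set of states with a ternary relation $R$, and a \emph{model} adds a valuation. If $Rxyz$, we call $(x,y,z)$ a \emph{triple} with \emph{arguments} $x,y$ and \emph{top} $z$, and we call $x$ and $y$ \emph{siblings}. The connectives $\land,\lor,\top,\bot$ are read classically, and
\begin{itemize}
\item[] $z\vDash A\PR B$ iff $Rxyz$ for some $x\vDash A$ and $y\vDash B$;
\item[] $y\vDash A\LD B$ iff $Rxyz$ and $x\vDash A$ imply $z\vDash B$, for all $x,z$;
\item[] $x\vDash B\RD A$ iff $Rxyz$ and $y\vDash A$ imply $z\vDash B$, for all $y,z$;
\item[] $y\vDash A\LDI B$ iff $y\vDash A\LD^{k}B$ for all $k\geq1$.
\end{itemize}
Here $A\LD^1B=A\LD B$ and $A\LD^{k+1}B=A\LD(A\LD^kB)$. The clause for $\RDI$ is symmetric. A sequent $A\vdash B$ is valid in a model if every state satisfying $A$ satisfies $B$.

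The system $\DFNL$ consists of the axioms and rules for bounded distributive lattices and the residuation rules. The system $\IDFNL$ adds the following, together with their mirror images:
\begin{gather*}
A\LDI B\land A\LDI C\vdash A\LDI(B\land C)\qquad
A\LDI B\dashv\vdash A\LD B\land A\LD(A\LDI B)\\
\frac{A\vdash B\quad C\vdash D}{B\LDI C\vdash A\LDI D}\qquad
\frac{A\vdash B\LD A}{A\vdash B\LDI A}
\end{gather*}
The axioms are valid in all models, and the rules preserve validity in each model.

A \emph{bracketing} $\rho$ is a finite ordered tree in which each non-leaf has two children. Its \emph{length} $|\rho|$ is the number of its leaves. Nodes are identified with their addresses in $\{0,1\}^*$, where $0$ means left, and $\rho_u$ is the subtree at $u$. A node is \emph{interior} if it is neither the root $\varepsilon$ nor a leaf. We write $\rho(A_1,\dots,A_n)$ for the product of $A_1,\dots,A_n$ bracketed according to $\rho$.

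A \emph{bracketing law of length $n$} is an identity $\sigma(v_1,\dots,v_n)=\tau(v_1,\dots,v_n)$, where $\sigma\neq\tau$ are bracketings of length $n$ and the variables $v_i$ need not be distinct. Necessarily $n\geq3$. To add a law to a system is to add all its substitution instances, in both directions, as axioms.

\begin{definition}
An \emph{occurrence} of shape $\rho$ in a frame is a map $h$ from the nodes of $\rho$ to states such that $R\,h(u0)\,h(u1)\,h(u)$ for each non-leaf $u$. We speak of its root, leaves, interior states, triples and length in the obvious sense. Its \emph{boundary} consists of its root and the sequence of its leaves.

A frame is \emph{$n$-associative} if, whenever an occurrence has length $m\geq n$, every bracketing of length $m$ has an occurrence with the same boundary.

Let $\lambda$ be a law with bracketings $\sigma,\tau$. A frame is a \emph{$\lambda$-frame} if, whenever one of $\sigma,\tau$ occurs with root $r$ and leaves $y_1,\dots,y_n$, the other occurs with root $r$ and all its leaves in $\{y_1,\dots,y_n\}$.
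\end{definition}

Clearly, an $n$-associative frame validates all bracketing laws of length at least $n$.

\begin{lemma}\label{lem: canonical}
An iteration-free sequent valid in all $\lambda$-frames is provable in $\DFNL+\lambda$.
\end{lemma}
\begin{proof}
Take the usual canonical model \cite{Restall}. Its states are the non-empty proper prime theories of $\DFNL+\lambda$, and $Rabc$ holds iff $A\PR B\in c$ for all $A\in a$ and $B\in b$. It refutes all unprovable iteration-free sequents. We show that it is based on a $\lambda$-frame.

If two theories $a,b$ stand in this relation to a prime theory $c$, then so do some prime extensions of $a$ and $b$. Moreover, $R$ is antitone in its arguments. By induction on $\rho$ it follows that $\rho$ occurs with root $r$ and leaves $y_1,\dots,y_n$ iff $\rho(A_1,\dots,A_n)\in r$ for all $A_i\in y_i$.

Suppose that $\sigma$ occurs with this boundary, but $\tau$ occurs with root $r$ and leaves $y_{f(1)},\dots,y_{f(n)}$ for no $f\colon\{1,\dots,n\}\to\{1,\dots,n\}$. Taking conjunctions of the finitely many witnesses, we find $A_i\in y_i$ such that $\tau(A_{f(1)},\dots,A_{f(n)})\notin r$ for all $f$. Let $A=\bigvee_iA_i$. Then $\sigma(A,\dots,A)\in r$, so $\tau(A,\dots,A)\in r$ by $\lambda$. This is impossible, since product distributes over disjunction and $r$ is prime. The other direction is symmetric.
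\end{proof}

An occurrence is \emph{isolated} in a frame if it is injective and its interior states belong to no triples of the frame except its own.

\begin{lemma}\label{lem: isolated}
Let $h$ be isolated, and let $h'$ be an occurrence of no greater length that shares a triple with $h$. Then either $h'=h$, or some interior state of $h$ lies on the boundary of $h'$.
\end{lemma}
\begin{proof}
Assume that no interior state of $h$ lies on the boundary of $h'$. Suppose that the triple of $h'$ at node $u$ is the triple of $h$ at node $v$. If $v\neq\varepsilon$, then $u\neq\varepsilon$. By isolation, the triple of $h'$ at the parent of $u$ is then the triple of $h$ at the parent of $v$. Similarly, if a child $vi$ is interior, then $ui$ is not a leaf and the triples at $ui$ and $vi$ agree. Hence $h'$ contains a copy of all of $h$. As $h'$ is not longer than $h$, they are equal.
\end{proof}

\section{Loops and grids}\label{sec: comb}

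Fix a law $\lambda$ of length $n$ with bracketings $\sigma,\tau$. The whole setting is symmetric under left--right reflection, so we may assume that the right subtrees of $\sigma$ and $\tau$ differ. Exchanging the two sides if necessary, we have
\begin{equation}\label{eq: normal}
\sigma_1\neq\tau_1\quad\text{and}\quad|\sigma_1|\geq|\tau_1|.
\end{equation}
In particular, node $1$ is interior in $\sigma$. Fix $i\in\{0,1\}$ that is interior in $\tau$.

We regard a binary tree of states as a frame, with one triple for each non-leaf. A \emph{move} takes an occurrence of $\sigma$ or $\tau$ in the tree, its \emph{source}, and replaces it by an occurrence of the other bracketing with the same boundary and fresh interior states, its \emph{target}. The move \emph{destroys} the triples and interior states of its source, and \emph{creates} those of its target. The subtrees below the leaves of the source are carried along. Two consecutive moves are \emph{linked} if the target of the first and the source of the second are different but share a triple.

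\begin{lemma}[Loop]\label{lem: loop}
There are $D\geq n$ and a finite sequence of moves on the perfect binary tree of depth $D$ such that:
\begin{itemize}
\item[(a)] the result is again the perfect tree of depth $D$, and every surviving state, including each leaf, is at its original address;
\item[(b)] the first and last moves are made at the root of the tree, and the first has a source of shape $\sigma$;
\item[(c)] every move is made at the root of the tree or at a state that the sequence both creates and destroys;
\item[(d)] consecutive moves are linked.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s_1,\dots,s_n$ and $t_1,\dots,t_n$ be the leaves of $\sigma$ and $\tau$, from left to right. For an address $u$, let $g_u$ be the bijection of $\{0,1\}^\omega$ that sends $us_jw$ to $ut_jw$ and fixes all other sequences. It describes how addresses change under the move from $\sigma$ to $\tau$ at $u$, and $g_u^{-1}$ describes the opposite move. We compose from left to right.

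These bijections belong to Thompson's group $F$, which has no free subgroup of rank two by a theorem of Brin and Squier \cite{BS}. So some non-empty reduced word in $g_\varepsilon g_ig_\varepsilon^{-1}$ and $g_1$ is the identity. After conjugating it by a large power of the former, we obtain a relation
\[
(g_\varepsilon g_i^{k_0}g_\varepsilon^{-1})\,g_1^{l_1}\,(g_\varepsilon g_i^{k_1}g_\varepsilon^{-1})\cdots g_1^{l_r}\,(g_\varepsilon g_i^{k_r}g_\varepsilon^{-1})=1
\]
with $r\geq 0$ and all exponents non-zero. Read the left-hand side as a sequence of moves. A move changes the depth of a leaf by at most $n$, so all the moves are possible if $D$ is large. By the relation, each leaf returns to its address. A surviving state keeps the set of leaves below it, so it returns too. This gives (a), and (b) is clear.

Since $i$ is interior in $\tau$, the state at which $g_i^{\pm1}$ acts is created by the preceding $g_\varepsilon$ and destroyed by the following $g_\varepsilon^{-1}$. Since $1$ is interior in $\sigma$, the state at which $g_1^{\pm1}$ acts is created by the preceding $g_\varepsilon^{-1}$ and destroyed by the following $g_\varepsilon$. This gives (c).

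For the same reason, of two consecutive moves, the target of the first and the source of the second share the triple at $i$ or at $1$. These two occurrences have different roots or different shapes, which gives (d).
\end{proof}

We call this sequence \emph{the loop}. It renews the states at a fixed set of addresses of length between $1$ and $D-1$, including the address $1$. Let $\delta$ be the greatest number such that the address $1^\delta$ is renewed.

A \emph{comb} is the following tree, infinite upwards. It has \emph{spine positions} $0,1,2,\dots$. The subtree at position $0$, the \emph{foot}, is perfect of depth $D$. The right child of position $k\geq1$ is position $k-1$, and its left subtree, \emph{cell $k$}, is perfect of depth $D$. The top $D$ levels below any spine position form a perfect tree, so the loop can be run there.

A \emph{sweep} runs the loop at the spine positions $0,1,2,\dots$ in this order. Each position is affected only finitely often, so the result is again a comb. Start with a comb $T_{-1}$, and let sweep $t$ turn $T_t$ into $T_{t+1}$. \emph{Loop $(t,k)$} is the run of the loop at position $k$ in sweep $t$.

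\begin{definition}
The frame $W$ consists of all states and triples that are present in $T_0$ or are created in a sweep $t\geq0$. We write $x^t_k$ for the state at spine position $k$ of $T_t$. We write $x_k$ for $x^0_k$, and $c_k$ for the root of cell $k$ of $T_0$.
\end{definition}

From now on, ``move'' means a move in a sweep $t\geq0$. Sweep $-1$ serves only to make the description of $T_0$ uniform with that of the later combs. We record four facts.

\begin{itemize}
\item[(F1)] Every state has a \emph{span}, the interval of leaves below it, which moves do not change. In each triple, the span of the top is the span of the first argument followed by that of the second.

\item[(F2)] The state $x^t_k$ is the root of loop $(t,k)$ and is destroyed by the first move of loop $(t,k+1)$. It is not a leaf of any move of sweep $t$. The root of a move in loop $(t,k)$ is either $x^t_k$ or a state created and destroyed in that loop.

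\item[(F3)] Each move is linked to the next move of its sweep. Between two loops this follows from Lemma \ref{lem: loop}(b), since node $1$ is interior in $\sigma$. Occurrences in a tree are isolated. Hence, by Lemma \ref{lem: isolated}, each move creates a boundary state of the next move, and the next move destroys one of its boundary states. In particular, different moves have different boundaries.

\item[(F4)] Just before loop $(t,k+D)$, the subtree at spine position $k$ is already that of $T_{t+1}$. So there are two paths of $D$ right steps going down from $x^t_{k+D}$. One lies in $T_t$ and ends in $x^t_k$. The other lies in the tree present just before loop $(t,k+D)$ and ends in $x^{t+1}_k$.
\end{itemize}

\begin{lemma}\label{lem: unique}
The only occurrences in $W$ with the boundary of a move $\mu$ are the source and the target of $\mu$.
\end{lemma}
\begin{proof}
Let $h$ be such an occurrence. Suppose that one of its triples is created after $\mu$, and let $\mu'$ be the last move creating a triple of $h$. The target of $\mu'$ is isolated in the part of $W$ built up to and including $\mu'$, and $h$ lies in this part. The boundary states of $h$ are older than $\mu'$. By Lemma \ref{lem: isolated}, $h$ is the target of $\mu'$, contradicting (F3).

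Suppose next that a triple of $h$ is destroyed by $\mu$ or earlier, and let $\mu'$ be the first move destroying one. The source of $\mu'$ is isolated among the triples not destroyed before $\mu'$, and the boundary states of $h$ survive $\mu'$. So $h$ is the source of $\mu'$, and $\mu'=\mu$ by (F3).

In the remaining case, $h$ lies in the tree present just after $\mu$. An occurrence in a tree is determined by its boundary, so $h$ is the target of $\mu$.
\end{proof}

Next we colour $W$ with finitely many colours. A state of $W$ that is created in loop $(t,k)$, where $t\geq-1$, has \emph{time} $t$ and \emph{level} $k$. Its \emph{type} records which move of the loop creates it, and at which node of the target. The other states are \emph{permanent}. They sit at the positions that no loop renews, and so are never destroyed. The level of a permanent state is the number of its cell, or $0$ in the foot, and its type is its address there. A state is determined by these data. The states $x^t_k$ all have the same type, and $x^t_k$ has time $t-1$ and level $k+\delta$.

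The occupant of a position was created by the last loop that renewed that position, if there is one. Consequently:
\begin{itemize}
\item[(F5)] For $t\geq0$, adding $1$ to all times carries loop $(t,k)$ onto loop $(t+1,k)$. If $k\geq D$, adding $1$ to all levels carries it onto loop $(t,k+1)$. The states involved in loop $(t,k)$ have levels between $k-D$ and $k+D$, and the non-permanent ones have time $t-1$ or $t$.
\end{itemize}
A triple involved in no loop consists of permanent states of one level. By (F2), every triple with a permanent top is of this kind.

The \emph{cone} of a state is the set of states reachable from it in $W$ by at most $D$ steps from the top of a triple to an argument. Within one cone, levels differ by at most $4D^2$ and times by at most $2D$. Fix a multiple $q$ of $D$ with $q>4D^2$. Two states are \emph{congruent} if they have the same type and their levels and times (if any) agree modulo $q$. Thus:
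\begin{itemize}
\item[(F6)] Congruent states in the same cone are equal.
\end{itemize}
Put $k^*=k$ if $k<q$, and $k^*=q+(k\bmod q)$ otherwise. The \emph{colour} $\kappa(x)$ of a state $x$ of level $k$ consists of its congruence class and the number $k^*$. There are finitely many colours.

\begin{lemma}\label{lem: colours}
Let $h$ be an occurrence of length $n$ in $W$ and let $\mu$ be a move. Suppose that their roots have the same colour, and that each leaf of $h$ has the colour of some leaf of $\mu$. Then $h$ has the boundary of a move $\mu'$ whose target has the same shape and colouring as the target of $\mu$.
\end{lemma}
\begin{proof}
Let $\mu$ belong to loop $(t,k)$. The root of $h$ is obtained from the root of $\mu$ by adding some $a$ to the time and some $b$ to the level, where $a$ and $b$ are multiples of $q$. If $b\neq0$, both roots have level at least $q$, so $k,k+b\geq D$.

We also have $t+a\geq0$. If the root of $\mu$ is $x^t_k$, this holds because times are at least $-1$. Otherwise, by (F2), both roots are of a type destroyed by the loop that creates it, and no such state belongs to $T_0$.

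By (F5), the move $\mu'$ of loop $(t+a,k+b)$ corresponding to $\mu$ is a translate of $\mu$, and it has the same root as $h$. By (F6), each leaf of $h$ is a leaf of $\mu'$. By (F1), these leaves come in the same order, so $h$ has the boundary of $\mu'$. The $j$th leaf of $\mu'$ is congruent to the $j$th leaf of $\mu$ and has the colour of some leaf of $\mu$. By (F6) again, the two have the same colour.

It remains to compare the interior states of the targets. This is immediate if $b=0$. If $b\neq0$, all boundary states of $\mu$ and $\mu'$ have level at least $q$, since their colours agree. By (F3), $\mu$ has a boundary state created by the preceding move of its sweep, and so of level at most $k$. Hence $k\geq q$, and similarly $k+b\geq q$. The interior states have levels $k$ and $k+b$, so their colours agree too.
\end{proof}

The frame $W$ need not validate $\lambda$. We now complete it step by step, without disturbing the moves or the spine of $T_0$.

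\begin{lemma}[Completion]\label{lem: completion}
There is an $n$-associative frame $W^+$ containing $W$ such that:
\begin{itemize}
\item[(a)] every triple of $W^+$ whose three states are in $W$ is a triple of $W$;
\item[(b)] $Rc_kx_jz$ in $W^+$ only if $j=k-1$ and $z=x_k$;
\item[(c)] every occurrence of length $n$ whose boundary states are in $W$ has the boundary of an occurrence in $W$;
\item[(d)] an occurrence with the boundary of a move and the shape of its target is that target.
\end{itemize}
\end{lemma}
\begin{proof}
All new states will be given spans so that (F1) remains true. For every interval of leaves containing the whole foot, we designate one \emph{high} state with that span. For the span of $x_k$ this is $x_k$, and for the other intervals we add new states. Call the states in the cells of $T_0$ \emph{pure}. Now perform the following steps in a sequence of length $\omega$, so that every step that remains applicable is eventually taken.
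\begin{itemize}
\item[(i)] Take an occurrence of length $m\geq n$ whose last leaf is not high, and a bracketing of length $m$ that has no occurrence with the same boundary. Add such an occurrence with fresh interior states. These are not high, and they are pure iff the root is pure.
\item[(ii)] Take pure $x,y$ with consecutive spans, not yet treated, and add a fresh pure state $z$ with $Rxyz$.
\item[(iii)] Take a pure $x$ and a high $y$ with consecutive spans, and add $Rxyz$, where $z$ is the high state with the combined span.
\end{itemize}
Let $W^+$ be the union. By (F1), a high state is never a first argument. Every triple also has the following two properties:
\begin{itemize}
\item[] if its top is pure, then both arguments are pure;
\item[] if its second argument is high, then its first argument is pure and its top is high.
\end{itemize}
They hold in $W$ by (F2), and each step preserves them.

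The frame is $n$-associative. Boundaries whose last leaf is not high are dealt with by (i). If the last leaf of an occurrence is high, then its root is high and its other leaves are pure. Any bracketing of these leaves can then be built by (ii) and (iii). Its root is the high state with the right span, which is the given root.

Each triple added by (i) or (ii) contains a fresh state. A triple added by (iii) with all its states in $W$ must, by (F1), be of the form $(c_k,x_{k-1},x_k)$. This gives (a). Item (b) follows from (F1) and the second property above.

\emph{Claim.} Let $h$ have length at most $n$, leaves in $W$, and a root that is high or in $W$. If no state of $h$ other than the root is high, then $h$ lies in $W$ or is an occurrence added by (i).

Suppose that $h$ does not lie in $W$, and consider the last step that adds one of its triples. It is not of kind (iii). It is not of kind (ii) either, since the fresh top is not yet an argument of any triple and is not the root of $h$. So the step adds an occurrence of length at least $n$, isolated at that stage, whose interior states are not on the boundary of $h$. The claim follows by Lemma \ref{lem: isolated}.

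Now let $h$ have length $n$ and boundary states in $W$. Assume first that the claim applies. If $h$ was added by (i), then an earlier occurrence has the same boundary, and (c) follows by induction on the stage. In the situation of (d), $h$ cannot have been added by (i), since the target was already there. So $h$ lies in $W$ and Lemma \ref{lem: unique} applies.

Assume finally that $h$ has a high state other than its root. The lowest such state $z$ is at an address $1^e$ with $e\geq1$. Either $z$ is a leaf, or the part of $h$ below $z$ is shorter than $n$ and so lies in $W$ by the claim. In both cases $z=x_j$ for some $j$. The root of $h$ is high, so it is $x_k$ for some $k>j$. The leaves to the left of $z$ are pure states of $W$, and their spans partition the leaves of cells $k,\dots,j+1$. We can therefore replace the part of $h$ above these leaves and $z$ by the corresponding part of $T_0$. This yields an occurrence $h_0$ in $W$ with the same boundary, proving (c).

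To finish (d), we show that in this last case $h$ cannot have the boundary of a move $\mu$ and the shape of its target. Suppose it does. The occurrence $h_0$ contains the triple $(c_k,x_{k-1},x_k)$ of $T_0$. By Lemma \ref{lem: unique}, it is the source of $\mu$. So $\mu$ is the first move of loop $(0,k)$, $h_0$ has shape $\sigma$, and $h$ has shape $\tau$. The source contains $x_j$, and $x_0,\dots,x_{k-2}$ have already been destroyed, so $j=k-1$. Since $h$ and $h_0$ agree below $z$, we get $\tau_{1^e}=\sigma_1$. This contradicts the first half of \eqref{eq: normal} if $e=1$, and the second half if $e>1$.
\end{proof}

\section{Incompleteness and undecidability}\label{sec: und}

We consider deterministic Turing machines $\TM$ started on a blank one-way infinite tape, which they never leave. A machine accepts or rejects by entering a designated state with its head on square $0$, after which nothing changes. The sets of accepting and of rejecting machines are $\Sigma^0_1$-complete and effectively inseparable; see \cite{Rogers}.

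We use a standard encoding by tiles. Let $\Theta$ be a finite set, $\theta_0\in\Theta$ and $Q\subseteq\Theta^3$. A \emph{tiling} of $\Delta_m=\{(t,j)\in\mathbb{N}^2\mid t+j\leq m\}$ is a map $f\colon\Delta_m\to\Theta$ such that $f(0,0)=\theta_0$ and
\[
Q\big(f(t,j),f(t+1,j),f(t,j+1)\big)\quad\text{whenever }t+j<m.
\]
Tilings of $\mathbb{N}^2$ are defined likewise.

\begin{lemma}\label{lem: tiles}
From $\TM$ one can compute $\Theta,\theta_0,Q$ and $\Theta_a\subseteq\Theta$ such that:
\begin{itemize}
\item[(a)] if $\TM$ rejects, then some $\Delta_m$ has no tiling;
\item[(b)] if $\TM$ does not accept, then no tiling $f$ of any $\Delta_m$ has $f(0,m)\in\Theta_a$;
\item[(c)] if $\TM$ does not reject, then $\mathbb{N}^2$ has a tiling $f$; if $\TM$ accepts, then moreover $f(0,m)\in\Theta_a$ for some $m\geq1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s(t,j)$ be the content of square $t$ after $j$ steps, including the machine state if the head is there. Put $s(-1,j)=\#$. There is a finite table $\eta$ with $s(t,j+1)=\eta(s(t-1,j),s(t,j),s(t+1,j))$.

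A tile has the form $(l,s,b)$, where $s$ is a possible content, $l$ is a possible content or $\#$, and $b\in\{0,1\}$. Let $\theta_0=(\#,s(0,0),1)$, and let $\Theta_a$ consist of the tiles whose $s$ contains the accepting state. Let $Q$ hold of $(l,s,b)$, $(l',s',b')$, $(l'',s'',b'')$ iff all of the following hold:
\begin{itemize}
\item[] $l'=s$, $s''=\eta(l,s,s')$, and $s$ does not contain the rejecting state;
\item[] if $l=\#$, then $l''=\#$;
\item[] if $b=1$, then $b'=1$ and $s'$ is blank.
\end{itemize}
By induction on $j$, in any tiling the first two components of $f(t,j)$ are $s(t-1,j)$ and $s(t,j)$. This gives (a) and (b). For (c), use these components, with $b=1$ iff $j=0$.
\end{proof}

We take as propositional variables the colours, an extra label $*$, the tiles, and $p_0,\dots,p_{2q-1}$. Let $O$ be the disjunction of all colours, and put
\[
\Diamond X:=O\land(O\PR X),\qquad \Box X:=(\top\LD X)\land(X\RD\top).
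\]
The \emph{description} of a bracketing whose nodes are labelled by formulas is defined recursively. For a leaf it is the label. For a non-leaf it is the conjunction of the label with the product of the descriptions of the two subtrees. It holds at a state iff that state is the root of an occurrence whose states satisfy the corresponding labels.

Let $P$ be the disjunction of the following finitely many \emph{forbidden patterns}.
\begin{itemize}
\item[(P1)] For each move $\mu$, consider the labellings of the shape of its target by colours and $*$ in which the root has the colour of the root of $\mu$, and each leaf has the colour of some leaf of $\mu$. The descriptions of all these labellings are forbidden, except for the actual colouring of the target.
\item[(P2)] For all $t,j\geq0$ and all $(\theta,\theta',\theta'')\in\Theta^3\setminus Q$, the following is forbidden:
\[
\kappa(x^t_{(j+1)D})\land\theta''\land\Diamond^D\big(\kappa(x^t_{jD})\land\theta\big)\land\Diamond^D\big(\kappa(x^{t+1}_{jD})\land\theta'\big).
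\]
\end{itemize}
Put $N=2^D+2D+1$ and
\[
H:=(O\lor *)\land\bigvee\Theta\land(\bot\RD P)\land(P\LD\bot),\qquad G:=\bigwedge_{0\leq e\leq N}\Box^eH.
\]
Thus $G$ forces $H$ at all states at most $N$ steps above, and a sibling of a state satisfying $H$ does not satisfy $P$.

For $k\geq1$, let $Z_k$ be the description of cell $k$ of $T_0$, labelled by its colours, with $G$ conjoined to the label of each leaf. Define $Z_0$ in the same way from the foot. For $k\geq1$ let
\[
A_k:=Z_k\land\big((p_{k^*}\land\kappa(x_k))\RD p_{(k-1)^*}\big)\land\bigwedge_{e\neq(k-1)^*}\bot\RD p_e.
\]
The states in cell $k$ have level at least $k$, and they are translates of those in cell $1$. It follows that $A_k$ depends only on $(k-1)^*$. Finally, let
\[
A:=\bigvee_{k=1}^{2q}A_k,\qquad
B:=P\lor\bigvee(\Theta\setminus\Theta_a)\lor\bigvee_{D\nmid e}p_e,\qquad
C:=Z_0\land p_0\land\theta_0.
\]
These formulas are iteration-free. Apart from the tiles, they are built from finitely many data that depend only on $\lambda$. So they are computable from $\TM$.

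A \emph{path of length $k$} in a model consists of states $y_0,\dots,y_k$ and $a_1,\dots,a_k$ such that $y_0\vDash C$ and, for $1\leq l\leq k$, $a_l\vDash A$ and $Ra_ly_{l-1}y_l$. If $y_{l-1}\vDash p_{(l-1)^*}$, then the only disjunct of $A$ that $a_l$ can satisfy is $A_l$. By induction,
\begin{equation}\label{eq: path}
a_l\vDash Z_l\quad\text{and}\quad y_l\vDash p_{l^*}\land\kappa(x_l)\qquad(1\leq l\leq k).
\end{equation}

\begin{lemma}\label{lem: extraction}
Suppose that a model on a $\lambda$-frame has a path of length $mD$ with $y_{mD}\not\vDash P$. Then $\Delta_m$ has a tiling $f$ such that $y_{mD}\vDash f(0,m)$.
\end{lemma}
\begin{proof}
We map part of $W$ into the model by a map $\phi$ that preserves triples and satisfies $\phi(x)\vDash\kappa(x)$. By \eqref{eq: path}, we can map the subtree of $T_0$ at $x_{mD}$ so that $\phi(x_l)=y_l$ and the images of its leaves satisfy $G$.

We extend $\phi$ along the moves of the loops $(t,k)$ with $t<m$ and $k<(m-t)D$, in their order. During sweep $t$ we maintain that the whole current subtree at $x^t_{(m-t)D}$ is mapped. By (F4), this property passes from each sweep to the next.

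In any tree arising during a sweep, each state is at most $2^D+D+1$ steps above a leaf. Indeed, the running loop only rebrackets $2^D$ subtrees of a comb, and each state of a comb is at most $D+1$ steps above a leaf. So the images of all mapped states satisfy $H$. Every mapped state other than $x_{mD}$ has a mapped sibling. Hence no image satisfies $P$.

Let $\mu$ be the next move, with root $r$ and leaves $z_1,\dots,z_n$. Its source is mapped. As we are in a $\lambda$-frame, the shape of its target occurs in the model with root $\phi(r)$ and leaves $\phi(z_{g(1)}),\dots,\phi(z_{g(n)})$, for some function $g$. The interior states of this occurrence are at most $N$ steps above states satisfying $G$, so they satisfy $H$.

Label the root by $\kappa(r)$, the $j$th leaf by $\kappa(z_{g(j)})$, and each interior node by a colour or $*$ true there. The description of this labelling holds at $\phi(r)$, so it is not forbidden. By (P1), the labelling is the colouring of the target of $\mu$. By (F6), $g$ is the identity. We can therefore extend $\phi$ to the target.

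In the end, $x^t_{jD}$ is mapped for every $(t,j)\in\Delta_m$. Let $f(t,j)$ be a tile true at its image, choosing $f(0,0)=\theta_0$. If $t+j<m$, then the two paths that (F4) provides below $x^t_{(j+1)D}$ are mapped, with all their triples. No pattern in (P2) holds at $\phi(x^t_{(j+1)D})$, so $Q(f(t,j),f(t+1,j),f(t,j+1))$.
\end{proof}

\begin{lemma}\label{lem: countermodel}
Let $f$ be a tiling of $\mathbb{N}^2$. There is a model on $W^+$ in which $x_0\vDash C$ and $c_k\vDash A$ for all $k\geq1$, and in which $x_{mD}\not\vDash B$ whenever $f(0,m)\in\Theta_a$.
\end{lemma}
\begin{proof}
Each state of $W$ satisfies its own colour, and each other state satisfies $*$. The state $x^t_{jD}$ satisfies the tile $f(t,j)$, and each state not of this form satisfies $\theta_0$. The state $x_k$ satisfies $p_{k^*}$. No other variables are true. We show that $P$ is false everywhere.

Suppose that an occurrence $h$ realizes a labelling considered in (P1) for a move $\mu$. Its boundary states have colours, so they are in $W$. By Lemmas \ref{lem: completion}(c) and \ref{lem: colours}, $h$ has the boundary of a move $\mu'$ whose target is shaped and coloured like that of $\mu$. By Lemma \ref{lem: completion}(d), $h$ is the target of $\mu'$. So the labelling is the one that is not forbidden.

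Suppose that a pattern in (P2) holds at $z$. A state with the colour of $x^t_{(j+1)D}$ is of the form $x^{t'}_{(j'+1)D}$ with $t',j'\geq0$. This follows from the times and levels of spine states, since $D$ divides $q$ and colours record levels below $q$ exactly. The two witnesses for $\Diamond^D$ are reached through triples of states in $W$. By Lemma \ref{lem: completion}(a), they are in the cone of $z$. They are congruent to $x^{t'}_{j'D}$ and $x^{t'+1}_{j'D}$ respectively, and so equal to them by (F4) and (F6). Then the three tiles in the pattern satisfy $Q$, a contradiction.

Hence $H$ and $G$ are true everywhere. So $x_0\vDash C$ and $c_k\vDash Z_k$, and Lemma \ref{lem: completion}(b) gives $c_k\vDash A_k$. The claim about $B$ holds because $D$ divides $(mD)^*$.
\end{proof}

\begin{theorem}\label{thm: reduction}
Let $\lambda$ be a bracketing law of length $n$. From a machine $\TM$ one can compute a sequent $S_\TM$, with a single occurrence of an iterative division, such that:
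\begin{itemize}
\item[(a)] if $\TM$ rejects, then $S_\TM$ is provable in $\IDFNL+\lambda$;
\item[(b)] if $\TM$ does not accept, then $S_\TM$ is valid in every model validating all theorems of $\DFNL+\lambda$;
\item[(c)] if $\TM$ accepts, then $S_\TM$ fails in an $n$-associative frame.
\end{itemize}
Consequently, every set of sequents between $\IDFNL+\lambda$ and the theory of the $n$-associative frames is undecidable, and it is $\Sigma^0_1$-complete if it is recursively enumerable.
\end{theorem}
\begin{proof}
Let $S_\TM$ be $C\vdash A\LDI B$, or its mirror image if $\lambda$ was reflected to obtain \eqref{eq: normal}. Put $C_0=C$ and $C_{k+1}=A\PR C_k$. Then $C_k$ holds exactly at the endpoints of paths of length $k$.

(b) Let $k\geq1$, and suppose that $C_k\vdash B$ fails in a $\lambda$-frame. Then there is a path with $y_k\not\vDash B$. By \eqref{eq: path}, $k=mD$ for some $m$, and $y_k\not\vDash P$. Lemma \ref{lem: extraction} gives a tiling with $y_k\vDash f(0,m)$, whence $f(0,m)\in\Theta_a$. This contradicts Lemma \ref{lem: tiles}(b). So, by Lemma \ref{lem: canonical}, $\DFNL+\lambda$ proves $C_k\vdash B$. By residuation it proves $C\vdash A\LD^kB$ for every $k\geq1$, and (b) follows.

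(a) Choose $m$ such that $\Delta_m$ has no tiling, and put $K=mD+1$. In a path of length $K$, the state $a_K$ satisfies $Z_K$ and hence $H$, so its sibling $y_{mD}$ does not satisfy $P$. By Lemma \ref{lem: extraction}, no $\lambda$-frame carries such a path. By Lemma \ref{lem: canonical}, $\DFNL+\lambda$ proves $C_K\vdash\bot$.

We show that $C_k\vdash A\LDI B$ is provable, by downward induction on $k\leq K$. The case $k=K$ is now clear. Suppose that $C_{k+1}\vdash A\LDI B$ is provable. So is $C_{k+1}\vdash B$, by the proof of (b). Residuation gives $C_k\vdash A\LD B\land A\LD(A\LDI B)$, and an iteration axiom gives $C_k\vdash A\LDI B$.

(c) By Lemmas \ref{lem: tiles}(c) and \ref{lem: countermodel}, there is a model on $W^+$ with a path $x_0,\dots,x_{mD}$, where $m\geq1$, whose endpoint does not satisfy $B$.

For any set $L$ in the stated interval, $\{\TM\mid S_\TM\in L\}$ contains the rejecting machines and no accepting machine. It is therefore undecidable. If it is recursively enumerable, then it is creative by effective inseparability, and so $\Sigma^0_1$-complete \cite{Rogers}.
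\end{proof}

\begin{theorem}\label{thm: dichotomy}
For a set $E$ of bracketing laws, the following are equivalent:
\begin{itemize}
\item[(a)] $E$ is empty;
\item[(b)] $\IDFNL+E$ is decidable;
\item[(c)] $\IDFNL+E$ is the theory of some class of Do\v{s}en models;
\item[(d)] the theory of the Do\v{s}en frames validating $E$ is recursively enumerable.
\end{itemize}
If $E$ is non-empty, the theory in (d) is $\Pi^0_1$-hard. If $E$ is also recursively enumerable, $\IDFNL+E$ is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
Item (a) implies the others by Theorems 1 and 2 of \cite{Sedlar}. Let $E$ be non-empty, and choose $\lambda\in E$ of least length $n$. All $n$-associative frames validate $E$. So $\IDFNL+E$ lies in the interval of Theorem \ref{thm: reduction}, which refutes (b) and gives the last claim. By the same theorem, $S_\TM$ is valid in all frames validating $E$ iff $\TM$ does not accept. This gives $\Pi^0_1$-hardness and refutes (d).

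Let $E'$ be the set of all bracketing laws of length at least $n$. The logic $\IDFNL+E'$ is recursively enumerable, and it proves $S_\TM$ only for machines that do not accept. The set of these machines is not recursively enumerable. So for one of them, $S_\TM$ is unprovable in $\IDFNL+E'$, and hence in $\IDFNL+E$. By Theorem \ref{thm: reduction}(b), this sequent is valid in every model of $\IDFNL+E$. This refutes (c).
\end{proof}

\begin{theorem}\label{thm: assumptions}
For every non-empty set $E$ of bracketing laws, it is undecidable whether a sequent is derivable from one assumed sequent in $\DFNL+E$. (The assumption is not closed under substitution.)
\end{theorem}
\begin{proof}
Choose $\lambda\in E$ of least length, reflect if necessary, and let $v$ be a new variable. We show that $C\vdash v$ is derivable from $A\LD v\vdash v$ iff $\TM$ rejects.

If $\TM$ rejects, then $C_K\vdash\bot$ is provable for some $K\geq1$, as shown above. Hence so is $C\vdash A\LD^Kv$. The assumption yields $A\LD^Kv\vdash v$ by monotonicity.

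If $\TM$ does not reject, take the model given by Lemmas \ref{lem: tiles}(c) and \ref{lem: countermodel}, and make $v$ false exactly at the states $x_k$. Then $A\LD v$ is false at each $x_k$, so the assumption is valid in the model. But $C\vdash v$ fails at $x_0$.
\end{proof}

\section{Conclusion}\label{sec: conclusion}

We have shown that, among the extensions of $\IDFNL$ by identities true in all semigroups, $\IDFNL$ itself is the only decidable one and the only one complete for a class of relational models. The argument does not depend on what a particular law allows one to regroup. It uses the fact that the regroupings licensed by any law satisfy a non-trivial relation.

The restriction to identities true in all semigroups matters. Commutativity implies $(xx)x=x(xx)$, and Sedl\'ar notes that the commutative extension of $\IDFNL$ is decidable. So an undecidable logic lies between two of his decidable ones. It would be interesting to classify the identities that permute variables. Our construction does not carry over directly, since Thompson's group $F$ is then replaced by his group $V$, which does have non-abelian free subgroups.

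We have also used both directions of the law, as the loop contains moves of both kinds. We do not know whether every one-directional bracketing axiom leads to undecidability.

Finally, Theorem \ref{thm: assumptions} concerns derivations from assumptions. It does not settle plain provability in $\DFNL+E$, which is known to be decidable for the associative distributive calculus \cite{Kozak}. Nor have we given an upper bound for the frame theories in Theorem \ref{thm: dichotomy}. Their exact complexity may depend on the laws.

\end{document}
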